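# Decentralized Ride-Sharing Based on Water-Filling: A Characterization of the Anonymous Cost-Sharing Mechanisms That Guarantee Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized ride-sharing needs a way of splitting fares under which commuters can settle on an arrangement. The familiar mechanisms that guarantee stable matching ignore who travels on which segment, while the mechanism that charges by segment can produce endless re-matching. This paper determines which mechanisms guarantee stability, among all those that are nonnegative, budget-balanced, anonymous within commuter types, and bill each ride separately. Suppose that vehicles follow posted routes, carry at most $K\ge2$ commuters, and have seats open to newcomers. We prove that a mechanism guarantees a strong Nash equilibrium for all routes, fares and fleets if and only if it is a *water-filling* mechanism. With one commuter type, exactly one mechanism qualifies: the egalitarian solution of Dutta and Ray. With any countable set of types, this is the only qualifying mechanism whose equilibria cost at most $H_K=1+\frac12+\dots+\frac1K$ times the social optimum whenever vehicles are plentiful. Its ratio is at most $1.861$ for uncapacitated pooling at metric meeting points. We also characterize the mechanisms that guarantee stability when groups can only deviate by hiring vehicles of their own.

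## I. Introduction

When commuters arrange shared rides among themselves, the rule for splitting the fare determines whom they want to travel with. A poorly chosen rule can leave every arrangement open to an objection by some group.

Chau, Shen and Zhou [1] compared four rules for pairs of commuters. Equal, egalitarian and proportional cost-sharing always admit a stable matching, but they disregard how the fare is spread along the route. Segment-based cost-sharing charges each commuter only for the segments he travels, but it can induce cyclic preferences. Their work raises a design question. Must one give up stability to charge commuters only for what they use? More generally, which mechanisms guarantee stability, and which of those is best?

We answer these questions for mechanisms that are nonnegative, budget-balanced, anonymous within types, and bill each ride separately. We assume no continuity, monotonicity or additivity over segments. There are three key elements.

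### A. Water-Filling Mechanisms

A water-filling mechanism raises the payments of all riders together, and stops charging a group once it has paid for all the segments its members use. Different types of commuters, such as concession holders, may be charged at different speeds. *Uniform* water-filling uses the same speed for everyone. Under any water-filling mechanism, a rider pays only toward segments that he travels, and a newcomer never raises another rider's payment.

### B. Stability

Suppose that a commuter may take a free seat on any posted route that suits him. An arrangement must then withstand groups that join existing rides as well as groups that form new ones. Our main result (Theorem 1) is that such an arrangement exists in every instance *if and only if* the mechanism is water-filling. With open seats, therefore, guaranteed stability forces a mechanism to charge commuters only for what they use.

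The stability notion of [1] is weaker, as a deviating group must hire a vehicle of its own. Theorem 2 gives a necessary and sufficient condition for this notion too.

Both necessity results concern guarantees over arbitrary lists of routes and fares. They make no claim about a single fixed road map.

### C. Social Optimality

When vehicles are plentiful, uniform water-filling has worst-case social optimality ratio exactly $H_K$, and every other water-filling mechanism is strictly worse (Theorem 3). Stability and efficiency thus select a single mechanism. For metric meeting points without seat limits, all its equilibria are within a factor $1.861$ of the optimum (Theorem 4).

*Outline:* Sec. II reviews earlier work. Secs. III–IV give the model and the mechanisms. Sec. V contains the characterizations, Sec. VI the bounds on social optimality, and Sec. VII an algorithm. Two proofs are deferred to the appendix.

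## II. Related Work

The ratio $\frac32$ for pairs is from [1]. For groups of size $K$, Chau and Elbassioni [2] proved the tight ratio $H_K$ for equal cost-sharing. They also observed that stability and strong Nash equilibrium can differ when a group cannot keep newcomers out. Further logarithmic bounds appear in [3]. Fielbaum et al. [4] showed that deciding the existence of a stable pooling is NP-complete for general cost shares, and studied weaker equilibrium notions.

The closest characterizations concern *pure Nash* equilibria under rules that bill each resource separately. Chen, Roughgarden and Valiant [5] and Gopalakrishnan, Marden and Wierman [6] showed that this requirement leads to generalized weighted Shapley values. Segment-based cost-sharing is the Shapley value, and it does not guarantee *strong* equilibria [7]. For metric facility location under Shapley sharing, Hansen and Telelis [8] obtained a constant ratio for $e$-approximate strong equilibria. Equalizing total burdens gives stable partitions but can fail Nash stability [9]. To our knowledge, Theorem 1 is the first counterpart of [5], [6] for strong equilibria. Unlike those results, it assumes anonymity within types, and it allows the bill to depend on all segments of a ride jointly.

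In coalition formation, a common ranking of the groups ensures stability [10]. Pycia [11], Gallo and Inarra [12], and Alcalde-Unzu et al. [13] relate stability to the alignment of preferences when each group divides a single amount. Pycia's characterization assumes strict monotonicity and non-satiation, and the solidarity condition of [13] is sufficient but not necessary for existence. Theorem 2 is in this line of work. It treats mechanisms that see the whole ride, and identifies the rides on which a common ranking is necessary.

The water-filling allocation is classical. It is Fujishige's lexicographically optimal base [14] and the Dutta–Ray solution [15]. Hokari [16] introduced the monotone-path versions, and the properties in Lemma 1 are familiar from this literature. Our convergence proof adapts the lexicographic potentials of [17], [18], where [18] treats progressive filling of bandwidth. The necessity proof builds on the odd-cycle obstruction of Gale and Shapley [19], and its construction of a common scale is in the spirit of Young's parametric representation [20]. The constant $1.861$ comes from an inequality of Jain et al. [21].

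## III. Model and Notations

**Table I.** Key symbols.

| Symbol | Definition |
|---|---|
| $\mathcal N$, $K$ | Set of commuters; maximum number of riders per vehicle |
| $\Theta$, $\theta_i$ | Set of types; type of commuter $i$ |
| $r[T]$, $r-i$ | Ride $r$ restricted to riders $T$; ride $r$ without $i$ |
| $c_r(T)$, $c(r)$ | Cost of the segments used by $T$; total cost of $r$ |
| $p_i(r)$, $\ell_i(r)$ | Payment and water-filling level of $i$ in $r$ |
| $\mathcal M$, $\mathcal M^*$ | An assignment; a social optimum |

Fix an integer $K\ge2$ and a finite or countable set $\Theta$ of *types*. A type records any attribute that the mechanism may use. Any number of commuters may have the same type.

### A. Vehicles and Rides

A *vehicle* follows a posted route with finitely many segments, each of nonnegative cost. A *booking* specifies a vehicle and the set of its segments that a commuter uses. Typically these are the segments between his pick-up and drop-off. A personal cost, such as walking, can be entered as a segment that only he uses. A *private vehicle* has one segment and can be booked by only one commuter.

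**Definition 1 (Ride).** A ride $r$ consists of a vehicle and a nonempty set $S$ of at most $K$ riders, with their types and their bookings on that vehicle. For $T\subseteq S$, let $c_r(T)$ be the total cost of the segments used by at least one member of $T$, and let $c(r)=c_r(S)$. The *sub-ride* $r[T]$ keeps only the riders in $T$.

The function $c_r$ is nondecreasing and submodular:
$$c_r(T\cup U)+c_r(T\cap U)\le c_r(T)+c_r(U).$$

### B. Assignments

**Definition 2 (Instance and Assignment).** An instance consists of a finite set $\mathcal N$ of commuters, a finite set of vehicles, and a list of acceptable bookings for each commuter. An assignment $\mathcal M$ gives each commuter a booking from his list, with at most $K$ commuters per vehicle. Its social cost $c(\mathcal M)$ is the sum of the costs of its rides. A social optimum $\mathcal M^*$ minimizes this cost.

The lists express location and time constraints. We assume that, however the others are seated, each commuter has a booking on a vehicle with a free seat.

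An instance is *ample* if each vehicle comes in at least $|\mathcal N|+1$ identical copies, so that an empty copy is always available. The model of [1] is an ample instance with $K=2$. It has a private vehicle for each standalone ride, and a vehicle following the cheapest route of each sharable pair.

## IV. Decentralized Ride-Sharing Mechanisms

### A. Cost-Sharing Mechanisms

**Definition 3 (Mechanism).** A mechanism assigns to every ride $r$ payments $p_i(r)\ge0$ that sum to $c(r)$. The payments depend only on the ride. They are invariant under renaming vehicles and under renaming commuters while preserving their types.

A *twin ride* at price $t>0$ has one segment of cost $2t$, used by two riders of the same type. Under every mechanism, each of them pays $t$, and either would pay $2t$ alone.

**Definition 4 (Water-Filling).** A *scale* is a family $f=(f_\theta)_{\theta\in\Theta}$ of continuous nondecreasing functions $f_\theta:[0,\infty]\to[0,\infty]$ with $f_\theta(0)=0$ and $f_\theta(\infty)=\infty$. Write $f_i=f_{\theta_i}$.

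Given a ride $r$, raise a parameter $\lambda$ from $0$, charging $f_i(\lambda)$ to each rider $i$ who is not yet frozen. A set $T$ is *tight* when its charges sum to $c_r(T)$. Whenever a set is tight, freeze the charges of all its members. The *level* $\ell_i(r)$ is the value of $\lambda$ at which $i$ is frozen, and his payment is
$$p^f_i(r)=f_i(\ell_i(r)).$$
*Uniform water-filling* is the case $f_\theta(\lambda)=\lambda$ for all $\theta$.

Levels are finite, because $i$ is frozen by the time $f_i(\lambda)$ reaches $c_r(\{i\})$. If all $f_\theta$ coincide, then $p^f$ is uniform water-filling, by a change of parameter. Uniform water-filling differs from the "egalitarian" mechanism of [1], which equalizes savings.

For a pair, let $x$ be the cost of the segments used only by $i$, let $y$ be the cost of those used only by his partner, and let $z$ be the shared cost. Uniform water-filling charges $i$
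$$\operatorname{median}\Big\{x,\ \frac{x+y+z}{2},\ x+z\Big\}.$$

**Lemma 1.** Let $r$ be a ride with rider set $S$, and let $A(\lambda)=\{i\in S:\ell_i(r)\le\lambda\}$.

- **(a)** We have $\sum_{i\in T}p_i^f(r)\le c_r(T)$ for all $T\subseteq S$, with equality for $T=S$. The payments can be itemized so that each segment is paid for only by its users.
- **(b)** If $i\in T\subseteq S$, then $\ell_i(r)\le\ell_i(r[T])$.
- **(c)** If $A(\lambda)\subseteq T\subseteq S$, then $\ell_i(r[T])=\ell_i(r)$ for all $i\in A(\lambda)$.

*Proof:* By continuity, no set is ever charged more than its cost. Submodularity then implies that a union of tight sets is tight. At time $\lambda$, the union of all tight sets is $A(\lambda)$, so $A(\lambda)$ is tight. Eventually it equals $S$. This gives the first sentence of (a). The itemization follows by applying the max-flow min-cut theorem to the bipartite graph of riders and their segments.

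Capping each $f_i$ at a constant larger than $c(r)$ does not affect $r$ or its sub-rides, so we may treat its values as finite. Define
$$h_\lambda(T)=c_r(T)-\sum_{i\in T}f_i(\lambda).\tag{1}$$
Let $x_i$ be the charge of $i$ at time $\lambda$. Then $x_i\le f_i(\lambda)$, with equality outside $A(\lambda)$. Hence
$$h_\lambda(T)\ge\sum_{i\in T}\big(x_i-f_i(\lambda)\big)\ge\sum_{i\in A(\lambda)}\big(x_i-f_i(\lambda)\big)=h_\lambda(A(\lambda)).$$
Equality forces $T$ to be tight, and so $T\subseteq A(\lambda)$. Thus $A=A(\lambda)$ is the largest minimizer of $h_\lambda$.

Likewise, the set $B$ of riders with level at most $\lambda$ in $r[T]$ is the largest minimizer among subsets of $T$. By submodularity,
$$h_\lambda(A\cup B)\le h_\lambda(A)+h_\lambda(B)-h_\lambda(A\cap B)\le h_\lambda(A).$$
Therefore $B\subseteq A$, which proves (b).

If $A(\lambda)\subseteq T$, then for every $\mu\le\lambda$ the set $A(\mu)$ is also the largest minimizer of $h_\mu$ among subsets of $T$. This proves (c). ∎

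### B. Stable Ride-Sharing Assignments

**Definition 5 (Strong Stability).** A *profitable deviation* is a change from one assignment to another in which every commuter whose booking changes pays strictly less. These commuters are the *movers*. An assignment is *strongly stable* if it has no profitable deviation.

This is strong Nash equilibrium in the game where commuters choose bookings subject to capacity. Seats are open, in that a mover needs no permission from those already on board.

**Definition 6 (Stability).** In an ample instance, a ride *blocks* an assignment if it can be formed from acceptable bookings and all its riders would pay strictly less in it. An assignment is *stable* if no ride blocks it.

This is the notion of [1], extended to groups. In an ample instance, strong stability implies stability.

**Table II.** Payments in two rides shared by a pair.

| Costs $(x,y,z)$ | Equal | Segment-based | Uniform water-filling |
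|---|---|---|---|
| $(0,1,4)$ | $(2.5,\,2.5)$ | $(2,\,3)$ | $(2.5,\,2.5)$ |
| $(0,6,2)$ | $(4,\,4)$ | $(1,\,7)$ | $(2,\,6)$ |

**Example:** Place three commuters in a cycle, each with a private vehicle of cost $4$. Let each commuter and his successor be able to share the first ride of Table II, in that order. Under segment-based cost-sharing, someone always lacks a partner and pays at least $4$, while his predecessor pays at least $3$. Both gain by sharing, so no assignment is stable.

Next, take one vehicle offering the second ride, and give its two riders private vehicles of costs $3$ and $6$. Under equal cost-sharing, the first rider wants to be on board exactly when the second is absent. The second wants to be on board exactly when the first is present. No assignment is strongly stable.

The next section shows that these two kinds of failure rule out every mechanism except water-filling.

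## V. Characterization of Stable Mechanisms

**Theorem 1.** For $K\ge2$ and any mechanism $p$ as in Definition 3, the following are equivalent.

1. Every instance, ample or not, has a strongly stable assignment.
2. In every instance, every sequence of profitable deviations is finite.
3. There is a scale $f$ such that $p=p^f$ on all rides.

In particular, with a single type, uniform water-filling is the only mechanism that guarantees a strongly stable assignment.

We first prepare two tools for the necessity proof.

### A. Descending Cycles and Rings

A *marked ride* $(r,a,b)$ is a ride with two distinct designated riders. A *descending cycle* is a cyclic sequence of marked rides $(r_k,a_k,b_k)$, $k\in\mathbb Z_m$, $m\ge1$, in which $a_k$ and $b_{k-1}$ have the same type and
$$\alpha_k:=p_{a_k}(r_k)<\beta_k:=p_{b_{k-1}}(r_{k-1})\qquad\text{for all }k.$$

**Lemma 2.** If a family $\mathcal L$ of marked rides contains no descending cycle, then there is a function $g:\Theta\times(0,\infty)\to(0,\infty)$, strictly increasing in its second argument, such that
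$$g(\theta_b,y)<g(\theta_a,x)\quad\text{whenever }(r,a,b)\in\mathcal L,\ \ 0<y<p_b(r),\ \ p_a(r)<x.\tag{2}$$

*Proof:* Twin rides alone cannot form a descending cycle, and deleting the twin rides from a descending cycle leaves a descending cycle. We may therefore add all twin rides to $\mathcal L$.

On $\Theta\times(0,\infty)$, draw an arc from $(\theta_b,y)$ to $(\theta_a,x)$ whenever the conditions on the right of (2) hold. A closed directed walk, read backwards, gives a descending cycle. Hence the graph is acyclic. Twin rides supply the arcs $(\theta,y)\to(\theta,x)$ for all $y<x$.

Enumerate the vertices with rational second coordinate as $u_1,u_2,\dots$, and put
$$g_0(u)=\sum\{2^{-n}:\text{there is a nonempty directed walk from }u_n\text{ to }u\}.$$
Consider an arc from $u=(\theta_b,y)$ to $w$, given by $(r,a,b)$. Every vertex that reaches $u$ also reaches $w$. For rational $q\in(y,p_b(r))$ we have $u\to(\theta_b,q)\to w$, and $(\theta_b,q)$ cannot reach $u$, by acyclicity. So $g_0(u)<g_0(w)$.

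Every vertex has an incoming and an outgoing arc, so $0<g_0<1$. Take $g=g_0/(1-g_0)$. ∎

**The ring construction.** Given a descending cycle and $\delta>0$, we build an instance in two steps.

First, pad the cycle. Between each pair of consecutive rides $r_{k-1},r_k$, insert twin rides of the type of $a_k$ at prices $t_1>\dots>t_s$ in $(\alpha_k,\beta_k)$, where $s\ge1$ and
$$\beta_k<2t_1,\qquad t_j<2t_{j+1},\qquad t_s<\alpha_k+\delta.$$
This is possible because $0\le\alpha_k<\beta_k$. A further price just below $t_s$ can always be added, so we can make the padded cycle have odd length $m\ge3$. From now on, $r_k,\alpha_k,\beta_k$ refer to the padded cycle, which is still descending.

Second, take disjoint copies of the rides, and identify $b_{k-1}$ with $a_k$. Call this person *commuter $k$*. Vehicle $v_k$ offers the bookings of $r_k$ to its riders and to nobody else. Commuter $k$ also has a private vehicle of cost $\sigma_k=\beta_k+\varepsilon$. For small $\varepsilon>0$, the following hold:

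- **(R1)** If $r_k$ is an original ride, then $\sigma_k<\alpha_k+\delta$ and $\sigma_{k+1}<\beta_{k+1}+\delta$.
- **(R2)** If $r_k$ is an inserted twin ride at price $t$, then $\sigma_k<2t$ and $\sigma_{k+1}<2t$.

Call $v_k$ *complete* when it carries all riders of $r_k$. Commuter $k$ pays $\alpha_k$ on a complete $v_k$ and $\beta_k$ on a complete $v_{k-1}$, where $\alpha_k<\beta_k<\sigma_k$.

### B. Proof of Theorem 1

The implication (2)⇒(1) between the statements of the theorem is immediate.

**Sufficiency, (3)⇒(2).** Associate with an assignment the vector of all commuters' levels, sorted increasingly. We show that a profitable deviation decreases this vector lexicographically.

Let $\ell$ and $\ell'$ be the levels before and after the deviation, and let $\mu$ be the least new level of a mover. Since $f_i$ is nondecreasing, every mover has $\ell_i>\ell_i'\ge\mu$. Hence $A=\{j:\ell_j\le\mu\}$ contains no mover.

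Remove everyone outside $A$ from the old assignment. By Lemma 1(c), the levels in $A$ do not change. Now seat the others as in the new assignment. By Lemma 1(b), the levels in $A$ do not rise.

Thus none of the first $|A|$ entries of the sorted vector rises. Entry $|A|+1$ exceeded $\mu$ before, and is now at most $\mu$, because a mover has level $\mu$. The vector therefore decreases. There are finitely many assignments, so statement 2 follows.

**Necessity, (1)⇒(3).** Call a marked ride $(r,a,b)$ a *link* if $a$ benefits from the presence of $b$:
$$p_a(r)<p_a(r-b).$$

*Step 1: Every link satisfies $p_b(r)\le p_b(r-a)$.*

Suppose not. Take one vehicle offering $r$, and give the riders other than $a,b$ no alternative. Give $a$ a private vehicle of cost strictly between $p_a(r)$ and $p_a(r-b)$. Give $b$ one of cost strictly between $p_b(r-a)$ and $p_b(r)$.

If both are on board, $b$ leaves. If only $a$ is on board, he leaves. If neither is, $b$ boards. If only $b$ is, $a$ boards. Every assignment has a profitable deviation, a contradiction.

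*Step 2: There is no descending cycle of links.*

Suppose there is one. Let $\delta>0$ be the least value of $p_a(r-b)-p_a(r)$ over its links. Build the ring, with one copy of each vehicle. The unmarked riders have only one booking, so they are always on board. Consider a strongly stable assignment.

Commuter $k$ is on $v_k$ only if it is complete. Otherwise he would pay more than $\sigma_k$, by (R1) or (R2).

Call commuter $k$ *stranded* if he is on an incomplete $v_{k-1}$. In that case, commuter $k-1$ is the only missing rider. If $k-1$ were not stranded, he would pay $\beta_{k-1}$ or $\sigma_{k-1}$, and could board $v_{k-1}$ to pay $\alpha_{k-1}$. So if one commuter is stranded, all $m$ are. But a commuter stranded on an inserted twin ride prefers his private vehicle, by (R2). Hence nobody is stranded.

Each of the $m$ commuters is therefore on a complete vehicle or on his private vehicle. A complete vehicle carries exactly two of them, and $m$ is odd. So some commuter $k$ rides privately and pays $\sigma_k>\beta_k$. Commuter $k-1$ is then not on $v_{k-1}$, and pays at least $\beta_{k-1}>\alpha_{k-1}$. Both gain by boarding $v_{k-1}$, a contradiction.

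*Step 3: Constructing the scale.*

Apply Lemma 2 to the family of all links, and define
$$f_\theta(\lambda)=\sup\{t>0:g(\theta,t)\le\lambda\},\qquad\sup\varnothing=0.$$
This function is nondecreasing, with $f_\theta(0)=0$, $f_\theta(\infty)=\infty$ and $f_\theta(g(\theta,t))=t$. It is monotone and onto $[0,\infty]$, hence continuous. So $f$ is a scale.

We claim that no link $(r,a,b)$ and no $\lambda$ satisfy
$$p_a(r)<f_a(\lambda)\quad\text{and}\quad p_b(r)>f_b(\lambda).\tag{3}$$
Otherwise, choose $x\in(p_a(r),f_a(\lambda))$ and $y\in(f_b(\lambda),p_b(r))$. Then $g(\theta_a,x)\le\lambda<g(\theta_b,y)$, contrary to Eqn. (2).

*Step 4: The mechanism equals $p^f$.*

Suppose not, and take a ride $r$ with the fewest riders on which they differ. Both mechanisms are budget-balanced, so there are riders $a,b$ with
$$p_a(r)<p_a^f(r),\qquad p_b(r)>p_b^f(r).$$
By Lemma 1(b) and the minimality of $r$,
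$$p_a(r)<p_a^f(r)\le p_a^f(r-b)=p_a(r-b).$$
Thus $(r,a,b)$ is a link. By minimality and Step 1,
$$p_b^f(r-a)=p_b(r-a)\ge p_b(r)>p_b^f(r).$$
So removing $a$ changes the water-filling payment of $b$. By Lemma 1(c), this requires $\ell_a(r)\le\ell_b(r)$. For $\lambda=\ell_a(r)$ we obtain
$$p_a(r)<f_a(\lambda),\qquad p_b(r)>f_b(\ell_b(r))\ge f_b(\lambda).$$
This is the situation (3), which Step 3 excluded. ∎

**Remark:** The proof applies to any class of rides that is closed under taking sub-rides and contains the one-segment rides with one or two riders. In particular, bookings may be required to consist of consecutive segments. Beyond these one-segment rides, the proof uses only that costs are nondecreasing and submodular with $c_r(\varnothing)=0$, so it also characterizes rules for sharing general costs of this kind.

A network cost-sharing game is an instance with one vehicle and $K=|\mathcal N|$, whose segments are the edges and whose bookings are paths. Every such game therefore has a strong equilibrium under water-filling.

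### C. Groups That Hire Their Own Vehicles

Necessity in Theorem 1 uses open seats and instances with one vehicle per route. We now turn to the weaker notion of Definition 6, and let the mechanism know the standalone costs.

Fix a *standalone fare* $s_\theta\in(0,\infty]$ for each type. An *$s$-instance* is an ample instance in which each commuter $i$ has a private vehicle of cost $s_{\theta_i}$, whenever this is finite.

A ride $r$ is *essential* if $p_i(r)<s_{\theta_i}$ for every rider, and every proper sub-ride has a rider who pays strictly more than he does in $r$. A mechanism is *ranked* on a family of rides if there are real numbers $\rho(r)$ and nondecreasing extended-real functions $\varphi_\theta$ such that
$$p_i(r)=\varphi_{\theta_i}(\rho(r))$$
for every ride $r$ in the family and every rider $i$ of $r$.

A ride is *regular* if $c_r(\{i\})\ge s_{\theta_i}$ for each rider. This holds in [1], where the standalone ride is the cheapest way of travelling alone.

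**Theorem 2.**

- **(a)** Every $s$-instance has a stable assignment if and only if the mechanism is ranked on the essential rides.
- **(b)** Let $K=2$ and let all $s_\theta$ be finite. Every $s$-instance whose rides are all regular has a stable assignment if and only if the mechanism is ranked on the regular essential rides.

The proof is in the appendix.

**Remark:** In part (b), the relevant rides are exactly the pairs in which both commuters save money. The equal, egalitarian and proportional mechanisms of [1] correspond to $\varphi_\theta(\rho)=\rho$, $s_\theta+\rho$ and $s_\theta\rho$. Segment-based cost-sharing is not ranked, because it charges different amounts to two riders of the same type in the first ride of Table II.

## VI. Bounds on Social Optimality Ratio

The social optimality ratio of an assignment $\mathcal M$ is $c(\mathcal M)/c(\mathcal M^*)$.

**Theorem 3.**

- **(a)** Under uniform water-filling, every stable assignment $\mathcal M$ of an ample instance satisfies $c(\mathcal M)\le H_K\,c(\mathcal M^*)$.
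- **(b)** For every water-filling mechanism, some ample instance has a strongly stable assignment of ratio at least $H_K$. The ratio can be made strictly larger unless the mechanism is uniform water-filling.

Consequently, uniform water-filling is the only mechanism that guarantees strong stability in all instances and keeps every strongly stable assignment of every ample instance within a factor $H_K$ of the optimum.

*Proof:* (a) Let $q_i$ be the payment of $i$ in $\mathcal M$. Take any ride $r$ that can be formed in the instance, with rider set $T$. Its lowest-level riders form a set $U$ and each pay at most $c(r)/|T|$. By Lemma 1(c), they pay the same in $r[U]$. Since $r[U]$ does not block,
$$\min_{i\in T}q_i\le\frac{c(r)}{|T|}.\tag{4}$$

We finish with the usual harmonic sum, as in [2], [7]. For a ride $r^*$ of $\mathcal M^*$, apply (4) to its $j$ riders with the largest payments $q_i$. The $j$-th largest payment is then at most $c(r^*)/j$. Summing over $j$ and over the rides of $\mathcal M^*$ proves (a).

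(b) Take a one-segment ride $r$ of cost $z>0$, used by $K$ riders. Repeatedly remove a rider with the highest payment, numbering the removed riders $K,K-1,\dots,1$. Put
$$\tau_j=p_j^f(r[\{1,\dots,j\}])\ge z/j.$$
Form an ample instance offering this ride and, for each $j$, a private vehicle of cost $\tau_j$.

The assignment in which everyone rides privately is strongly stable. Indeed, if a set $T$ moves to a copy of the shared vehicle, its highest-numbered member $j$ pays at least $\tau_j$, by Lemma 1(b). The optimum costs at most $z$, so the ratio is at least $\sum_j\tau_j/z\ge H_K$.

If the mechanism is not uniform, then $f_\theta(\lambda)<f_{\theta'}(\lambda)$ for some $\theta,\theta',\lambda$. Lowering $\lambda$ if necessary, we may assume by continuity that both values are finite. Use one rider of type $\theta'$ and $K-1$ riders of type $\theta$, and set $z=\sum_i f_i(\lambda)$. Each rider then pays $f_i(\lambda)$, so $\tau_K>z/K$ and the ratio exceeds $H_K$.

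The final assertion follows from Theorem 1. ∎

The logarithm disappears when commuters make their own way to meeting points and seats are not scarce. A *meeting-point instance* is an ample instance with $K\ge|\mathcal N|$ in which every commuter has exactly one booking on every vehicle. The booking of $i$ on $v$ consists of a common segment of fare $F_v$ and a personal segment of access cost $d_{iv}$. Access costs satisfy the triangle inequality
$$d_{iw}\le d_{iv}+d_{jv}+d_{jw}.$$
For example, $d_{iv}$ may be the walking distance at both ends plus a fixed multiple of the shift in departure time. Travelling alone means being the only rider of one of these vehicles.

**Theorem 4.** Under uniform water-filling, every meeting-point instance has a strongly stable assignment, and every such assignment satisfies $c(\mathcal M)\le1.861\,c(\mathcal M^*)$.

The proof is in the appendix.

**Remark:** Since $H_2=\frac32$, uniform water-filling matches the bound of [1] for pairs. For all $K$, it matches the bound of [2] for equal cost-sharing. Charging riders only for their own segments and guaranteeing strong stability thus cost nothing in worst-case efficiency compared with equal cost-sharing.

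## VII. Stable Assignment Algorithm

By Theorem 1, commuters reach a strongly stable assignment under water-filling by making profitable deviations in any order. The following greedy procedure finds one in at most $|\mathcal N|$ rounds. It generalizes the first facility location algorithm of [21].

Given a partial assignment, a *proposal* is a nonempty set of unseated commuters with acceptable bookings on one vehicle that has room for them. Its *value* is their highest level in the resulting ride, which includes those already on board.

> **Algorithm 1: GreedyFilling**
> 1. Start with all commuters unseated.
> 2. While someone is unseated, carry out a proposal of least value.
> 3. Return the assignment, billed by water-filling.

**Theorem 5.** For every scale, GreedyFilling returns a strongly stable assignment.

*Proof:* By Lemma 1(b), a commuter's final level is at most the value of the proposal that seated him.

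Suppose the output has a profitable deviation to $\mathcal M'$. Let $i$ be a mover with the least new level $\mu$. Every mover had level greater than $\mu$, and so was seated by a proposal of value greater than $\mu$. Consider the first round with value greater than $\mu$. The set $A$ of commuters seated before that round contains no mover.

Let $r'$ be the ride of $i$ in $\mathcal M'$, and let $T$ consist of its riders outside $A$ with level at most $\mu$. Then $i\in T$. Together with the members of $A$ on that vehicle, $T$ forms a sub-ride of $r'$ containing every rider of level at most $\mu$. By Lemma 1(c), $T$ was a proposal of value at most $\mu$ in the round considered, a contradiction. ∎

With $B$ bookings in total, each round examines $O(B^K)$ proposals. For uniform water-filling and fixed $K$, the running time is therefore polynomial.

## VIII. Conclusion

Among nonnegative, budget-balanced mechanisms that are anonymous within types and bill each ride separately, exactly the water-filling mechanisms guarantee strong stability with open seats. The uniform one alone attains the ratio $H_K$ when vehicles are plentiful. When groups must hire their own vehicles, stability is guaranteed exactly by a common ranking of the essential rides.

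The characterization also shows a price of stability. In the second ride of Table II, the short-trip rider saves nothing relative to using that route alone, and with a single type no mechanism that guarantees strong stability can charge him less.

Several questions remain open. A fixed road map may admit more stable mechanisms. Our model keeps each route fixed when riders join or leave, and Theorem 4 does not cover binding seat limits. We have also not evaluated water-filling on trip data.

## Appendix

### A. Proof of Theorem 2

**Sufficiency, for both parts.** While the unseated commuters can form an essential ride, seat one of least rank $\rho$ in an empty vehicle. Those who remain take their standalone rides. A commuter with infinite standalone fare never remains, since his one-rider rides are essential. Everyone pays at most his standalone fare.

Suppose some ride blocks, and choose such a ride $r$ with the fewest riders. Its payments are below the standalone fares. No proper sub-ride blocks, so each has a rider who pays more than in $r$. Hence $r$ is essential.

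Some rider of $r$ was seated in an essential ride, since otherwise the procedure would not have stopped. Let $i$ be a first such rider, seated in $r'$. The ride $r$ was available at that time, so $\rho(r')\le\rho(r)$. This gives $p_i(r')\le p_i(r)$, a contradiction.

**Necessity, part (a).** We first show that essential marked rides form no descending cycle.

Suppose they do. Choose $\delta>0$ so that every proper sub-ride of every ride in the cycle has a rider who pays at least $\delta$ more than in the whole ride. Build the ring of Sec. V-A. Give each unmarked rider $i$ of $r_k$ a private vehicle of cost $p_i(r_k)+\delta/2$. Add the standalone rides, and make the instance ample. The prices of the inserted twin rides lie below original payments of the same type, and hence below the standalone fares.

In a stable assignment, every occupied copy of $v_k$ is complete. Otherwise, by the choice of $\delta$ and by (R1)–(R2), one of its riders would prefer a private vehicle. As $m$ is odd, some commuter $k$ is in no complete ride. Then $r_{k-1}$ is not formed, and it blocks:

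- commuter $k$ pays more than $\beta_k$;
- commuter $k-1$ pays at least $\beta_{k-1}>\alpha_{k-1}$;
- each unmarked rider $i$ of $r_{k-1}$ rides privately and pays more than $p_i(r_{k-1})$.

So there is no descending cycle. Apply Lemma 2 to the essential marked rides, and for each essential ride put
$$\rho(r)=\sup\{g(\theta_b,y):b\text{ is a rider of }r,\ 0<y<p_b(r)\},$$
with $\sup\varnothing=0$.

Let $i$ and $j$ be riders of the same type $\theta$ in essential rides $r$ and $r'$, with $p_i(r)<p_j(r')$. Choose $p_i(r)<x<x'<p_j(r')$. Use Eqn. (2) for riders $b\ne i$ of $r$, and the monotonicity of $g$ for $b=i$. This gives
$$\rho(r)\le g(\theta,x)<g(\theta,x')\le\rho(r').\tag{5}$$
Let $\varphi_\theta(\lambda)$ be the supremum of the payments of type-$\theta$ riders in essential rides of rank at most $\lambda$. This function is nondecreasing, and (5) gives $p_i(r)=\varphi_{\theta_i}(\rho(r))$.

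**Necessity, part (b).** It suffices to exclude descending cycles of regular essential rides, since the construction of $\rho$ is then unchanged.

Suppose there is such a cycle, and let $s_k$ be the standalone fare of $a_k$. Budget balance and regularity give $\alpha_k+\beta_{k+1}=c(r_k)\ge s_k$. Summing over $k$ and using $\alpha_k<\beta_k$, we find an index $k$ with $\beta_k>s_k/2$.

Between $r_{k-1}$ and $r_k$, insert twin rides at decreasing prices in $(\max\{\alpha_k,s_k/2\},\beta_k)$, so that the cycle has odd length at least three. These twin rides are regular and essential. Reindex, identify riders as in the ring construction, and use the standalone rides as the only private vehicles. Make the instance ample. All its rides are regular.

In any assignment, some commuter $k$ has no partner and pays at least $s_k>\beta_k$. Commuter $k-1$ then pays at least $\beta_{k-1}>\alpha_{k-1}$. Hence $r_{k-1}$ blocks, and no assignment is stable. ∎

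### B. Proof of Theorem 4

Existence follows from Theorem 1. For the bound we use the following result of Jain et al. [21, Lemma 6 of the arXiv version].

*If nonnegative numbers $q_1\le\dots\le q_k$, $d_1,\dots,d_k$ and $F$ satisfy*
$$\sum_{l=j}^k\max\{q_j-d_l,0\}\le F\qquad\text{for all }j,\tag{6}$$
$$q_j\le q_l+d_j+d_l\qquad\text{for all }j,l,\tag{7}$$
*then $\sum_jq_j\le1.861\,(F+\sum_jd_j)$.*

Consider a ride of $\mathcal M^*$ on vehicle $v$. Number its riders so that their payments in $\mathcal M$ satisfy $q_1\le\dots\le q_k$, and put $F=F_v$ and $d_j=d_{jv}$.

For (6), let $T=\{l\ge j:d_l<q_j\}$. If $T$ is empty, there is nothing to prove. Otherwise, (4) gives $|T|\,q_j\le F+\sum_{l\in T}d_l$, which is (6).

For (7), assume $j\ne l$, and let $w$ be the vehicle of $l$ in $\mathcal M$. By Lemma 1(a), $l$ pays for his personal segment, so $d_{lw}\le q_l$. Let $r'$ be the ride on $w$ after $j$ joins it, or the current ride if he is already there. Put $\mu=\max\{q_l,d_{jw}\}$.

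By Lemma 1(b), the set $A(\mu)$ of $r'$ contains $l$. If it did not contain $j$, adding him would change the function $h_\mu$ of (1) by $d_{jw}-\mu\le0$. This is impossible, as $A(\mu)$ is the largest minimizer. So $j$ pays at most $\mu$ in $r'$. Strong stability and the triangle inequality give
$$q_j\le\max\{q_l,d_{jw}\}\le q_l+d_j+d_l.$$

Thus the riders of each optimal ride together pay at most $1.861$ times its cost. Summing over the optimal rides completes the proof. ∎
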